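# Retrieving the Backbone in the Weighted Maximum Satisfiability Problem: A One-Call Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone of a weighted MAX-SAT instance is the set of literals shared by all its optimal solutions. Jiang, Xuan and Hu proved that, unless $P=NP$, no polynomial time algorithm retrieves the backbone, or even a fixed positive fraction of it. Their proof perturbs the weights to make the optimum unique and then recovers it literal by literal. We give a proof that needs neither step. With one new variable $z$ and the weights 1 and 2, we turn a SAT instance into a weighted instance with a nonempty backbone. Any single literal of this backbone decides the SAT instance, which is unsatisfiable exactly when that literal is $z$.

## 1. Introduction

The Satisfiability problem (SAT) asks whether a set of clauses can be made true simultaneously, and it is NP-complete [1]. In the weighted Maximum Satisfiability problem (weighted MAX-SAT), each clause has a positive weight, and the goal is to satisfy as much weight as possible.

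The literals common to all optimal solutions form the backbone, and estimates of it have been used to guide search for 3-SAT [2] and MAX-SAT [3]. Jiang, Xuan and Hu [4] showed that, unless $P=NP$, neither the backbone of a weighted MAX-SAT instance nor a fixed fraction of it can be retrieved in polynomial time. They add unit clauses of exponentially small weights, and prove that the new optimum is unique and is optimal for the original instance. For the fixed fraction, they then repeatedly retrieve a literal, fix it, and simplify the instance.

Earlier, Kilby, Slaney, Thiébaux and Walsh [5] had shown that the backbone in SAT is hard to approximate, also by fixing literals repeatedly. That argument carries over to weighted MAX-SAT without perturbation, and it is the simplest earlier proof we know. It still needs up to $n$ adaptive calls on an instance with $n$ variables, a simplification rule, an invariant stating that an optimal solution survives each round, and a separate case for an empty backbone.

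In this paper, we prove both theorems of [4] with one call to the supposed algorithm and one look at its output. We add a new variable $z$ to every clause, give these clauses weight 2, and add the clause $\neg z$ with weight 1. Apart from the NP-completeness of SAT, the whole proof is the comparison of 1 with an even number.

Adding a new variable to every clause is a standard device. For example, de Haan, Kanj and Szeider [6, Lemma 1] use it for the hardness of testing whether a *specified* variable is a local backbone. Hemaspaandra and Narváez [7, Theorem 2.3] use blocks of switch variables, and the fact that the variables of a switched-off formula are free, in a one-call proof that large backbones of Boolean formulas are hard to find. They assume $P\neq NP\cap coNP$. Our observation is that, in the weighted instance above, the backbone is never empty and *every* literal in it reveals the answer. It therefore does not matter which part of the backbone an algorithm chooses to return.

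Section 2 gives the definitions and the construction. Section 3 contains the proofs, and Section 4 concludes.

## 2. Preliminaries

In this section, we fix the notation and define the instance used in the proof.

**Definition 1.** A *SAT instance* $(V,C)$ consists of Boolean variables $V=\{x_1,\dots,x_n\}$ and clauses $C=\{C_1,\dots,C_m\}$, each a disjunction of literals. A *solution* is any truth assignment to $V$, identified with the set of literals it makes true. The instance is *satisfiable* if some solution satisfies every clause.

**Definition 2.** A *weighted MAX-SAT instance* also gives each clause a positive integer weight, written in binary. The *loss* of a solution is the total weight of the clauses it falsifies. A solution is *optimal* if it maximizes the satisfied weight or, equivalently, minimizes the loss.

**Definition 3.** The *backbone* $bone(I)$ of a weighted MAX-SAT instance $I$ is the intersection of all its optimal solutions. An algorithm *retrieves a fixed fraction of the backbone* if there is a constant $0<\alpha\le 1$ such that, on every instance $I$, it returns a subset of $bone(I)$ with at least $\alpha\,|bone(I)|$ literals.

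As in [4], such an algorithm returns at least one literal whenever the backbone is nonempty. Other conventions are covered by the remark at the end of Section 3.

**Definition 4.** Given a SAT instance $(V,C)$ and a new variable $z$, the *switched instance* $I_C$ has the variables $V\cup\{z\}$ and the following clauses:

(1) $C_i\vee z$ with weight 2, for each $C_i\in C$;

(2) $\neg z$ with weight 1.

It can be constructed in polynomial time.

## 3. Computational Complexity for Backbone

### 3.1 SAT and Switched Weighted MAX-SAT

In this subsection, we relate the satisfiability of $(V,C)$ to the backbone of $I_C$.

**Lemma 1.** If $(V,C)$ is satisfiable, then $bone(I_C)$ contains $\neg z$ and does not contain $z$. Otherwise, $bone(I_C)=\{z\}$.

**Proof.** Consider a solution of $I_C$ whose values on $V$ falsify $u$ clauses of $C$. Its loss is $1$ if $z$ is true, and $2u$ if $z$ is false.

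If $(V,C)$ is satisfiable, then loss 0 is attainable, so every optimal solution makes $z$ false.

If $(V,C)$ is unsatisfiable, then always $2u\ge 2>1$. So the optimal solutions are exactly those with $z$ true and arbitrary values on $V$. Their intersection is $\{z\}$. ∎

### 3.2 Computational Complexity for Retrieving Backbone

Theorems 1 and 2 of [4] now follow directly.

**Theorem 1.** Unless $P=NP$, the backbone in weighted MAX-SAT cannot be retrieved in polynomial time.

**Proof.** By Lemma 1, a SAT instance $(V,C)$ is unsatisfiable if and only if $bone(I_C)=\{z\}$. ∎

**Theorem 2.** Unless $P=NP$, no fixed fraction of the backbone in weighted MAX-SAT can be retrieved in polynomial time. Under the same assumption, no polynomial time algorithm returns even one backbone literal on every instance with a nonempty backbone and weights in $\{1,2\}$.

**Proof.** Given $(V,C)$, run an algorithm of either kind on $I_C$. By Lemma 1 the backbone is nonempty, so we obtain a literal $\ell\in bone(I_C)$. By the same lemma, $(V,C)$ is unsatisfiable if and only if $\ell=z$. This decides SAT in polynomial time. ∎

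This completes the proof of both theorems. The following remark only shows that the result does not depend on how "fixed fraction" is read.

**Remark.** One might round the fraction down, measure it against the number of variables, or require success only when the optimum is unique. To cover all three, fix $0<\alpha\le1$. Suppose that a polynomial time algorithm returns at least $\lfloor\alpha N\rfloor$ literals, all in the backbone, on every instance with $N$ variables and a unique optimal solution. Then again $P=NP$.

To see this, we pad as in [7] and break ties as in [4]. Let $k=\lceil 1/\alpha\rceil(n+1)$, and include the clauses of Definition 4 for each of $k$ new variables $z_1,\dots,z_k$, over the same $V$. Each $z_j$ contributes loss 1 if true and $2u$ if false. Hence all $z_j$ are false in every optimal solution if $(V,C)$ is satisfiable, and all are true in every optimal solution otherwise.

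Now multiply the weights by $2^n$, and add the unit clause $x_i$ with weight $2^{i-1}$ for each $i$. The added weights total less than $2^n$ and have distinct subset sums, so they select exactly one of the former optimal solutions. On this instance the algorithm returns at least $\lfloor\alpha(n+k)\rfloor\ge n+1$ backbone literals. One of them is some $z_j$ or $\neg z_j$, and its sign decides $(V,C)$.

## 4. Conclusions

Under the assumption $P\ne NP$, one new variable and the weights 1 and 2 suffice to show that no fixed fraction of the backbone in weighted MAX-SAT can be retrieved in polynomial time. The proof of Theorems 1 and 2 uses no perturbation, no uniqueness argument and no iteration. The iterative argument of [4] also yields a fact that is not stated in its theorems, namely that a single literal is hard to retrieve when the optimum is promised to be unique. We do not claim a one-call proof of that fact.

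The construction also applies to the backbone in SAT, which is raised as future work in [4] and whose hardness was already known from [5]. The clauses $C_i\vee z$ alone are satisfied by every solution with $z$ true. They are satisfied by some solution with $z$ false if and only if $(V,C)$ is satisfiable. The set of literals common to all their satisfying solutions is therefore empty if $(V,C)$ is satisfiable, and is $\{z\}$ otherwise. One call to an algorithm that returns a fixed fraction of this set, in the sense of Definition 3, thus decides SAT.

**References**

[1] Garey M R, Johnson D S. Computers and Intractability: A Guide to the Theory of NP-Completeness. San Francisco: W. H. Freeman, 1979.

[2] Dubois O, Dequen G. A backbone-search heuristic for efficient solving of hard 3-SAT formulae. In: Proc. IJCAI-01, 2001, 248–253.

[3] Zhang W X, Rangan A, Looks M. Backbone guided local search for maximum satisfiability. In: Proc. IJCAI-03, 2003, 1179–1186.

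[4] Jiang H, Xuan J F, Hu Y. Approximating the backbone in the weighted maximum satisfiability problem. arXiv:1704.04775, 2017.

[5] Kilby P, Slaney J, Thiébaux S, Walsh T. Backbones and backdoors in satisfiability. In: Proc. AAAI-05, 2005, 1368–1373.

[6] de Haan R, Kanj I, Szeider S. Local backbones. arXiv:1304.5479, 2013.

[7] Hemaspaandra L A, Narváez D E. The opacity of backbones. arXiv:1606.03634, version of January 2019. Preliminary version in: Proc. AAAI-17, 2017.
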